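# The exact order of the Le Cam distance between multivariate hypergeometric and normal experiments at every sampling fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn without replacement from $N$ objects divided into $d+1$ categories of comparable sizes. For $N\ge n^3/d^2$, Ouimet (2022) bounded by $O(d/\sqrt n)$ the Le Cam distance from this experiment to the normal experiment with the multinomial mean and covariance. We show that, for every sampling fraction $f=n/N$, this distance has exact order $\min\{1,d/\sqrt n+\sqrt d\,f\}$. With the finite population correction, the exact order becomes $\min\{1,|1-2f|\,d/\sqrt v+d^{3/2}/v\}$, where $v=n(1-f)$. We then construct, for every $f$, a normal experiment at distance $O(d^{3/2}/v)$, and we prove that no normal experiment is closer than a constant times $d/v$. The lower bounds assume that $v/d$ exceeds a constant.

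*Keywords:* multivariate hypergeometric distribution, finite population correction, normal approximation, total variation, deficiency, Le Cam distance

*2020 MSC:* 62B15, 62E20, 60F99

## 1. Introduction

Fix integers $d\ge1$ and $1\le n<N$. A population of $N$ objects is split into $d+1$ nonempty categories with proportions $p=(p_1,\dots,p_{d+1})$. The category counts in a sample of size $n$ drawn without replacement have the law

$$\mathbb P_p(k)=\binom Nn^{-1}\prod_{i=1}^{d+1}\binom{Np_i}{k_i},\qquad k\in\mathbb H\cap\mathbb Z^{d+1},\qquad \mathbb H=\Big\{x\in\mathbb R^{d+1}:\sum_ix_i=n\Big\}.$$

Put $f=n/N$, $\bar f=1-f$ and $v=n\bar f$. For $\tau>0$, let $\mathbb Q_{\tau,p}$ be the law $\mathrm{Normal}(np,\tau\Sigma_p)$ on $\mathbb H$, where $\Sigma_p=\mathrm{diag}(p)-pp^\top$. The choice $\tau=n$ gives the multinomial covariance, and $\tau=v$ includes the finite population correction. We compare the experiments

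$$\mathscr P=\{\mathbb P_p\}_{p\in\Theta_R},\qquad \mathscr Q_\tau=\{\mathbb Q_{\tau,p}\}_{p\in\Theta_R},$$

where $\Theta_R$ is the set of proportion vectors $p\in N^{-1}\mathbb N^{d+1}$ with $\max_ip_i\le R\min_ip_i$. The deficiency is $\delta(\mathscr P,\mathscr Q_\tau)=\inf_T\sup_p\|T\mathbb P_p-\mathbb Q_{\tau,p}\|$. Here $T$ ranges over Markov kernels and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

Our first goal is to find the order of $\Delta(\mathscr P,\mathscr Q_\tau)$ jointly in $d,n,N$ and $\tau$. Our second goal is to find out how much is gained when the mean and covariance of the normal experiment may be arbitrary functions of $p$.

For sampling with replacement, Carter (2002) obtained the rate $d\log d/\sqrt n$, and Ouimet (2021) removed the logarithm. Our starting point is Theorem 3 of Ouimet (2022):

$$\Delta(\mathscr P,\mathscr Q_n)\le C_R\,d/\sqrt n\qquad\text{if } n\le 3N/4\text{ and }N\ge n^3/d^2. \tag{1}$$

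Inverse sampling was treated in the same way by Ouimet (2023). The condition on $N$ in (1) can be relaxed with known tools. Stam (1978) bounded the relative entropy of $\mathbb P_p$ with respect to the multinomial law by $dn(n-1)/\{2(N-1)(N-n+1)\}$; see Harremoës & Matúš (2020) and Johnson et al. (2024) for refinements. With Pinsker's inequality and the multinomial rate, this yields the upper half of our Corollary 1. That route gives no lower bound, no convergence when $f$ stays away from $0$, and no rate below $d/\sqrt n$.

Several of our ingredients have precedents. Lower bounds on deficiencies through many simultaneous tests are due to Brown & Zhang (1998), and Ray & Schmidt-Hieber (2018) used nonuniform priors in this scheme to detect skewness. Removing skewness by a power transformation is classical; see Anscombe (1953) and Efron (1982), and Marsh (2004) for multivariate transformations. Triangular noise is a standard dither in quantization theory (Gray & Stockham, 1993). Sharp Kolmogorov bounds for symmetric univariate hypergeometric laws, which include the case $f=1/2$, were found by Mattner & Schulz (2018).

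Section 2 states the results, and Section 3 proves them.

**Remark 1.** Functions and products of vectors act componentwise, and scalars are identified with constant vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, may change from line to line. They are universal in Theorems 1 and 2 and in the lemmas. Elsewhere they depend only on $R$.

## 2. Results

Throughout, we write

$$a=\frac{1-2f}6,\qquad \sigma_i^2=vp_i,\qquad z_i=\frac{x_i-np_i}{\sigma_i},\qquad \varepsilon=\Big(\sum_i\sigma_i^{-4}\Big)^{1/2}.$$

A point of $\mathbb H$ is determined by its partial sums $S_j=x_1+\dots+x_j$, $1\le j\le d$. Let $T_1$ be the kernel that adds to each $S_j$ an independent variable with density $(1-|u|)_+$. Let $T_2$ round each $S_j$ to the nearest integer.

Extend the binomial mass function to real $x\in[0,M]$ by

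$$b_M(x)=\frac{\Gamma(M+1)\,f^x\bar f^{M-x}}{\Gamma(x+1)\Gamma(M-x+1)},$$

with $b_M=0$ elsewhere. Define the log-ratio $\ell_i$ by $b_{Np_i}(x_i)=\sigma_i^{-1}\varphi(z_i)e^{\ell_i(z_i)}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\mathbb S_p$ be the law on $\mathbb H$ with density proportional to

$$h(x)=\prod_ih_i(x_i),\qquad h_i(x_i)=\sigma_i^{-1}\varphi(z_i)\exp\{\chi(z_i/\sqrt{\sigma_i})\,\ell_i(z_i)\},$$

where the exponent is $0$ when $\chi$ vanishes. The first result removes the lattice at a second-order cost.

**Theorem 1 (Local approximation).** *If $\varepsilon\le c$, then $\|T_1\mathbb P_p-\mathbb S_p\|+\|T_2\mathbb S_p-\mathbb P_p\|\le C\varepsilon$.*

Comparing $\mathbb S_p$ with a normal law gives a bound that needs no assumption on $p$, $n$ or $N$.

**Theorem 2 (Total variation upper bound).** *For every $p$ and $\tau>0$,*

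$$\|T_1\mathbb P_p-\mathbb Q_{\tau,p}\|+\|T_2\mathbb Q_{\tau,p}-\mathbb P_p\|\le C\Big\{\sqrt d\,\Big|\log\frac\tau v\Big|+|1-2f|\Big(\sum_i\sigma_i^{-2}\Big)^{1/2}+\varepsilon\Big\}.$$

The three terms reflect the covariance mismatch, the skewness, and second-order effects such as the lattice. Our main theorem shows that no choice of kernels reduces their sum by more than a constant factor.

**Theorem 3 (Exact order of the Le Cam distance).** *Let $R>1$. There is a constant $C_R$ such that, whenever $v\ge C_Rd$ and $\tau>0$,*

$$\Delta(\mathscr P,\mathscr Q_\tau)\asymp\min\Big\{1,\ \sqrt d\,\Big|\log\frac\tau v\Big|+|1-2f|\frac d{\sqrt v}+\frac{d^{3/2}}v\Big\}.$$

*The upper bound holds without the condition on $v$.*

**Corollary 1.** *Under the same assumptions,*

$$\Delta(\mathscr P,\mathscr Q_n)\asymp\min\Big\{1,\ \frac d{\sqrt n}+\frac{\sqrt d\,n}N\Big\}.$$

In this range, and along sequences with $d=o(\sqrt n)$, the rate in (1) therefore holds if and only if $n^{3/2}/\sqrt d=O(N)$. For fixed $f\ne1/2$, the experiments $\mathscr P$ and $\mathscr Q_v$ are asymptotically equivalent exactly when $d=o(\sqrt n)$. For $f=1/2$, the condition is $d=o(n^{2/3})$.

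The faster rate at $f=1/2$ can be reached at every sampling fraction by changing the normal experiment. Put

$$\beta=(2-f)/3,\qquad \alpha=\beta/\bar f,\qquad \kappa=\sqrt{|a|/\beta},$$

$$\mathbb T_\xi=\mathrm{Normal}\Big(\frac\xi v\Big(\frac1p-d-1\Big),\ \frac1v\big\{\mathrm{diag}(1/p)-\mathbf 1\mathbf 1^\top\big\}\Big),\qquad \xi\in\mathbb R.$$

Define the normal experiment $\mathscr G$, indexed by $\Theta_R$, as follows. In both cases $t^*$ and $w^*$ are independent.

* If $f\le1/2$, take $t^*\sim\mathbb T_{-a}$ and a scalar $w^*\sim\mathrm{Normal}(-d\beta\kappa/v,1/v)$. One observes
$$Y=p^\alpha(1+\beta t^*+\beta\kappa w^*). \tag{2}$$
* If $f>1/2$, take $t^*\sim\mathbb T_{f/2}$ and $w^*\sim\mathbb T_{-\beta\kappa}$. One observes $Y$ and the differences $Y'_i-Y'_{d+1}$, where
$$Y=p\,\{1+\bar f(t^*+\kappa w^*)\},\qquad Y'=\log p+\bar f\,\{t^*+w^*/(2\kappa)\}. \tag{3}$$

The power $\alpha$ in (2) removes the skewness of each count, but it bends the simplex. A random dilation with variance proportional to $1-2f$ compensates for the bending. For $f>1/2$ that variance would be negative, and the second vector in (3) is used instead.

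**Theorem 4 (Distance to the class of normal experiments).** *For $R>1$ and all $1\le n<N$,*

$$\Delta(\mathscr P,\mathscr G)\le C_R\,d^{3/2}/v.$$

*If $v\ge C_Rd$, then every experiment $\mathscr N=\{\mathrm{Normal}(m_p,\Gamma_p)\}_{p\in\Theta_R}$, in any finite dimension and with arbitrary means and covariances, satisfies*

$$\Delta(\mathscr P,\mathscr N)\ge c_R\,d/v.$$

For fixed $d$, the best normal approximation thus has error of exact order $1/v$. For $f\le 3/4$ this is $1/n$, compared with $1/\sqrt n$ in (1). For growing $d$, the upper bound for $\mathscr G$ is sharp at $f=1/2$, where $\mathscr G$ is a rescaling of $\mathscr Q_v$. We do not determine whether other normal experiments can gain part of the factor $\sqrt d$ between the two bounds.

## 3. Proofs

We begin with a differentiated form of the classical binomial expansion.

**Lemma 1.** *Let $f\in(0,1)$, $\sigma^2=Mf\bar f\ge C$ and $x=Mf+\sigma z$. Then $b_M(x)\le C\sigma^{-1}e^{-|z|}$. For $|z|\le\sigma/2$,*

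$$b_M(x)=\frac{\varphi(z)}\sigma\exp\Big\{\frac a\sigma(z^3-3z)+\mathcal R(z)\Big\},\qquad |\mathcal R^{(r)}(z)|\le\frac{C(1+|z|)^{4-r}}{\sigma^2},\quad 0\le r\le4.$$

*Proof.* In this range, $x$ and $M-x$ are at least $\sigma^2/2$. We use Stirling's series and its derivatives (Abramowitz & Stegun, 1964, Chapter 6). They give $\mathcal R(0)=O(\sigma^{-2})$, and show that the first three derivatives of $\log b_M$ at $Mf$ are

$$-3a\sigma^{-2}+O(\sigma^{-4}),\qquad-\sigma^{-2}+O(\sigma^{-4}),\qquad 6a\sigma^{-4}+O(\sigma^{-6}).$$

The fourth derivative is $O(\sigma^{-6})$ throughout the range. Taylor's formula gives the expansion. The global bound follows because $\log b_M$ is concave, with slope $\mp2+O(1/\sigma)$ in the variable $z$ at $z=\pm2$. ∎

### Proof of Theorem 1

Every $\sigma_i$ is large, since $\sigma_i^{-2}\le\varepsilon$. By Lemma 1, the derivatives of orders $2,3,4$ of $\chi(z/\sqrt{\sigma_i})\ell_i(z)$ are $O(\sigma_i^{-1/2})$, hence at most $1/2$ in absolute value. Its value and slope at $0$ are $O(1/\sigma_i)$. In particular, $h_i\le C\sigma_i^{-1}e^{-|z_i|}$.

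*Step 1: the tails.* Let $\mu_0$ be the law on $\mathbb H\cap\mathbb Z^{d+1}$ proportional to $h$. The function $D_i=|h_i-b_{Np_i}|$ vanishes for $|z_i|\le\sqrt{\sigma_i}$, so $\sum_{k\in\mathbb Z}D_i(k)\le\sigma_i^{-5}$. Summing over $k\in\mathbb H\cap\mathbb Z^{d+1}$, we have

$$\sum_k\Big|h(k)-\prod_ib_{Np_i}(k_i)\Big|\le\sum_{I\ne\emptyset}\sum_k\prod_{i\in I}D_i(k_i)\prod_{i\notin I}b_{Np_i}(k_i).$$

The term indexed by $I$ is at most $Cv^{-1/2}\prod_{i\in I}\sigma_i^{-4}$. Indeed, if $\sum_Ip_i\le1/2$, the factors outside $I$ convolve to a binomial mass function bounded by $Cv^{-1/2}$. Otherwise, the term is at most $\prod_I\sigma_i^{-5}$, and $\prod_I\sigma_i^2\ge\sum_I\sigma_i^2\ge v/2$.

The total is therefore $O(v^{-1/2}\varepsilon^2)$. Since

$$\mathbb P_p(k)=\prod_ib_{Np_i}(k_i)\big/b_N(n),\qquad b_N(n)\asymp v^{-1/2}, \tag{4}$$

we get $\|\mu_0-\mathbb P_p\|\le C\varepsilon^2$.

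*Step 2: one coordinate.* Let $s\ge1$, and let $g$ be a density on $\mathbb R$ such that

$$-\tfrac32s^{-2}\le(\log g)''\le-\tfrac12s^{-2},\qquad|(\log g)^{(r)}|\le s^{-r}\quad(r=3,4). \tag{5}$$

Write $y=|x-x_0|/s$, where $x_0$ is the mode. Then $g(x)\le Cs^{-1}e^{-y^2/4}$ and $|(\log g)'(x)|\le3y/(2s)$. It follows that

$$\sup_{|u|\le1}|g^{(r)}(x+u)|\le Cs^{-r}e^{2y}g(x),\qquad r\le4.$$

By the Euler–Maclaurin formula, $Z=\sum_kg(k)=1+O(\int|g^{(4)}|)=1+O(s^{-4})$.

Adding triangular noise to the lattice law $g(k)/Z$ produces its piecewise linear interpolant, which differs from $g$ by at most $Cs^{-2}e^{2y}g$. Likewise, $\int_{k-1/2}^{k+1/2}g$ differs from $g(k)/Z$ by at most $Cs^{-2}e^{2y}g(k)$. Since $(\sqrt A-\sqrt B)^2\le(A-B)^2/B$, both squared Hellinger distances are $O(s^{-4})$.

*Step 3: odd and even partial sums.* Let $\mu_1$ have density proportional to $h$ with respect to Lebesgue measure in the $S_j$ with $j$ odd, and counting measure in those with $j$ even.

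Under $\mu_0$ and $\mu_1$, the odd partial sums are independent given the even ones. The conditional mass function or density of $S_j$ is proportional to $h_j(x-S_{j-1})h_{j+1}(S_{j+1}-x)$, where $S_0=0$ and $S_{d+1}=n$. For every value of the conditioning variables, this function satisfies (5) with $s_j^{-2}=\sigma_j^{-2}+\sigma_{j+1}^{-2}$. Also $\sum_js_j^{-4}\le4\varepsilon^2$.

By Step 2, the two marginal laws of the even sums have ratio $1+O(\varepsilon^2)$. Squared Hellinger distance is subadditive over products. Hence jittering the odd sums maps $\mu_0$ to within $C\varepsilon$ of $\mu_1$, and rounding them maps $\mu_1$ to within $C\varepsilon$ of $\mu_0$.

The same argument with the parities exchanged compares $\mu_1$ and $\mathbb S_p$. Composing the kernels completes the proof. ∎

### Proof of Theorem 2

The next lemma is also used for Theorem 4. We denote a law and its density by the same symbol.

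**Lemma 2.** *On a Euclidean space, let $\nu$ be a normal law with identity covariance, $\mu$ a probability law, and $\Psi$ a measurable map. Suppose that, on an open convex set $\Omega$, $\mu$ has a smooth positive density and $\Psi$ is smooth with $\|D\Psi-I\|_{\rm op}\le1/2$. Let $\zeta$ be a $1$-Lipschitz function with values in $[0,1]$ and compact support in $\Omega$. With $F=\log\nu(\Psi)+\log\det D\Psi-\log\mu$,*

$$\|\Psi\mu-\nu\|^2\le C\mu(\zeta\ne1)+C\int_{\zeta>0}|\nabla F|^2\,d\mu.$$

*Proof.* The map $\Psi$ is a diffeomorphism on $\Omega$. Let $g=(\zeta e^{-F/2})\circ\Psi^{-1}$ on $\Psi(\Omega)$, and $g=0$ elsewhere. Then $g^2\nu=\Psi(\zeta^2\mu)\le\Psi\mu$, so the Hellinger affinity of $\Psi\mu$ and $\nu$ is at least $\int g\,d\nu$. Therefore

$$\|\Psi\mu-\nu\|^2\le1-\Big(\int g\,d\nu\Big)^2=1-\int\zeta^2d\mu+\mathrm{Var}_\nu\,g.$$

Now apply the Gaussian Poincaré inequality $\mathrm{Var}_\nu\,g\le\int|\nabla g|^2d\nu$ and the bound $\|(D\Psi)^{-1}\|_{\rm op}\le2$. ∎

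We may assume that $\varepsilon$ is small. In the coordinates $z$, the law $\mathbb Q_{v,p}$ is standard normal on the hyperplane $\sum\sigma_iz_i=0$, and $-\log h$ has Hessian at least $I/2$. The inequality of Brascamp & Lieb (1976, Theorem 4.1) then gives $\mathrm{Var}\,g\le2\,\mathbb E|\nabla g|^2$ under $\mathbb S_p$.

Under $T_1\mathbb P_p$ we have $\mathbb Ez_i^2\le3$. By Theorem 1, the median $m_i$ of $z_i$ under $\mathbb S_p$ lies in $[-4,4]$. The function $g=(z_i-m_i)_\pm^r$ vanishes with probability $1/2$, so $\mathbb Eg^2\le2\,\mathrm{Var}\,g\le4\,\mathbb E|\nabla g|^2$. Taking $r=1,\dots,4$ in turn gives

$$\int z_i^8\,d\mathbb S_p\le C. \tag{6}$$

Apply Lemma 2 with $\mu=\mathbb S_p$, $\Psi$ the identity and $\zeta=\chi(2\max_i|z_i|/\sqrt{\sigma_i})$. By (6), $\mu(\zeta\ne1)\le C\varepsilon^2$. On $\{\zeta>0\}$ we have $F=\text{const}-\sum\ell_i(z_i)$. Lemma 1 and (6) yield

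$$\|\mathbb S_p-\mathbb Q_{v,p}\|^2\le Ca^2\sum_i\sigma_i^{-2}+C\varepsilon^2.$$

Finally, the squared Hellinger affinity of $\mathbb Q_{\tau,p}$ and $\mathbb Q_{v,p}$ is $\cosh^{-d}(\frac12\log\frac\tau v)$. Thus $\|\mathbb Q_{\tau,p}-\mathbb Q_{v,p}\|^2\le\frac d8\log^2\frac\tau v$. Theorem 1 and the triangle inequality finish the proof. ∎

### Proof of Theorem 3

On $\Theta_R$ we have $p_i\ge1/\{R(d+1)\}$, so the upper bound follows from Theorem 2. For the lower bound, put

$$\Delta=\Delta(\mathscr P,\mathscr Q_\tau),\qquad\lambda=\frac v{d+1},\qquad\eta=\Big|\log\frac\tau v\Big|+\frac{|1-2f|}{\sqrt\lambda}.$$

We must show that $\Delta\ge c\min\{1,\sqrt d\,(\eta+1/\lambda)\}$ for large $\lambda$.

*Step 1: the decision problems.* Let $M=2\lfloor N/(d+1)\rfloor$ if $d\ge2$, and $M=N$ if $d=1$. Then $Mf\bar f\asymp\lambda$. Let $1\le J\le J_*=\max\{1,\lfloor(d+1)/3\rfloor\}$.

Give $M$ objects to each pair of categories $\{2j-1,2j\}$ with $j\le J$. Spread the rest evenly over the other categories, so that each gets $M/2+O(1)$. For $\theta\in\{-,+\}^J$, put $M\pi_{\theta_j}$ objects in category $2j-1$. Both choices of $\pi_\pm$ made below give parameters in $\Theta_R$ when $\lambda$ is large. If $d\ge2$, then $N-JM\ge N/3$, so (4) and Lemma 1 show that the counts satisfy

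$$\mathbb P(K_1=k_1,\dots,K_{2J}=k_{2J})\le C\prod_{i\le2J}b_{Np_i}(k_i). \tag{7}$$

Draw $\theta$ from a prior $\Pi$. A guess of $\theta$ with $W$ correct coordinates earns $\phi(W)$, where $\phi:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz. Let $V$ be the largest expected reward. Composing decision rules with kernels shows that $|V_{\mathscr P}-V_{\mathscr Q}|\le\Delta$.

**Lemma 3.** *Let the observation have density $q_\theta$, and let $\theta^j$ be $\theta$ with its $j$th sign reversed. For every rule $\hat\theta$,*

$$V\le\mathbb E\phi(W)+L\sum_j\mathbb E\Big[\mathbf 1\{\hat\theta_j\ne\theta_j\}\Big(1-\frac{\Pi(\theta^j)q_{\theta^j}}{\Pi(\theta)q_\theta}\Big)_+\Big].$$

*Proof.* Fix the observation, and turn an optimal guess into $\hat\theta$ one coordinate at a time. When coordinate $j$ is changed, group the parameters in pairs $\{\theta,\theta^j\}$ with $\theta_j\ne\hat\theta_j$. The loss from such a pair is $\Pi(\theta)q_\theta-\Pi(\theta^j)q_{\theta^j}$ times an increment of $\phi$, and this increment lies in $[0,L]$. Sum over the pairs and over $j$, and integrate. ∎

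*Step 2: the lattice term.* We show that

$$\Delta\ge c\min\{1,\sqrt d/\lambda\}\qquad\text{if }1/2\le\tau/v\le2. \tag{8}$$

For $d=1$, this is a case of the lower bound in Theorem 4, whose proof does not use Theorem 3. Let $d\ge2$. Take $J=\min\{J_*,\lfloor\lambda^2\rfloor\}$ and

$$M\pi_-=\lfloor M/2\rfloor-\lceil\sqrt\lambda/f\rceil,\qquad\pi_+=1-\pi_-. \tag{9}$$

Thus $\pi_+-\pi_-\asymp\bar f/\sqrt\lambda$. By (4) and Lemma 1, $\mathbb P(K_1=K_2=x)\ge c/\lambda$ for integers $x$ with $|x-fM/2|\le\sqrt\lambda$. Hence ties have probability

$$\mathbb P(K_{2j-1}=K_{2j})\ge c/\sqrt\lambda. \tag{10}$$

Let the $\theta_j$ be independent and equal to $+$ with probability $(1+\xi)/2$, where $0\le\xi\le\lambda^{-1/2}$. Consider the rule that guesses $+$ exactly when $x_{2j-1}\ge x_{2j}$. Let $u(\xi)$ be its expected reward in $\mathscr P$. By symmetry, its number of correct guesses has the law of

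$$W=\sum_j\big(\mathbf 1\{K_{2j-1}>K_{2j}\}+B_j\mathbf 1\{K_{2j-1}=K_{2j}\}\big),$$

where $K$ is drawn under $\theta=(+,\dots,+)$ and the $B_j$ are independent Bernoulli variables with mean $(1+\xi)/2$. Writing $W_{-j}$ for the sum without its $j$th term, we get

$$u'(\xi)=\tfrac12\sum_j\mathbb E\big[\mathbf 1\{K_{2j-1}=K_{2j}\}\{\phi(W_{-j}+1)-\phi(W_{-j})\}\big].$$

Let $w_0$ be the mean of $W$ for $\xi=0$ under the product law in (7). Let $\phi$ rise linearly from $0$ to $1$ on $[w_0-A\sqrt J,w_0+A\sqrt J]$, where $A\ge2$.

Under the product law, a tie in pair $j$ has probability $O(\lambda^{-1/2})$ and is independent of $W_{-j}$. Moreover, $\mathbb E(W_{-j}-w_0)^2\le J+(1+CJ/\lambda)^2\le CJ$. By (7),

$$\mathbb P\big(K_{2j-1}=K_{2j},\ |W_{-j}-w_0|>A\sqrt J-1\big)\le CA^{-2}\lambda^{-1/2}.$$

Fix $A$ large. Then (10) gives $u(\xi)\ge u(0)+c\,\xi\sqrt{J/\lambda}$. For $\xi=0$, the sum in Lemma 3 vanishes, because $\binom{M\pi_+}x/\binom{M\pi_-}x$ increases with $x$. So $V_{\mathscr P}(0)=u(0)$.

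In $\mathscr Q_\tau$ ties have probability zero, so by symmetry the expected reward $u_{\mathscr Q}$ of the same rule does not depend on $\xi$. We bound the terms in Lemma 3. By symmetry, it suffices to take $j=1$ and $\theta_1=+$, using the lower bound $(1-\xi)/(1+\xi)$ on the prior ratio. An error means that $U=(x_2-x_1)/\sqrt\lambda>0$, and

$$\log\frac{q_{\theta^1}}{q_\theta}=\frac N{2\tau M}\Big(\frac1{\pi_-}-\frac1{\pi_+}\Big)(x_2^2-x_1^2).$$

This is at least $cU$ unless $x_1+x_2<fM/2$, an event of probability $O(\lambda^{-2})$. Outside that event, the integrand in Lemma 3 is at most $2\xi\,\mathbf 1\{0<U\le C\xi\}$. Since $U$ is normal with variance of order $1$,

$$V_{\mathscr Q}(\xi)\le u_{\mathscr Q}+C\sqrt J(\xi^2+\lambda^{-2}).$$

We also have $u(\xi)\le V_{\mathscr Q}(\xi)+\Delta$ and $u_{\mathscr Q}\le V_{\mathscr Q}(0)\le u(0)+\Delta$. Together these inequalities give

$$2\Delta\ge\sqrt J\,\big(c\,\xi\lambda^{-1/2}-C\xi^2-C\lambda^{-2}\big).$$

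Taking $\xi$ to be a small multiple of $\lambda^{-1/2}$ proves (8).

*Step 3: one unbalanced pair.* From now on, take

$$M\pi_-=\lfloor M/(1+\sqrt R)\rfloor,\qquad s^2=Mf\bar f\pi_-(1-\pi_-),\qquad M\pi_+=M\pi_-+\lceil s/f\rceil,$$

$$\bar m=\frac{fM(\pi_+-\pi_-)}s,\qquad\varpi=\sqrt{\frac{\pi_+(1-\pi_+)}{\pi_-(1-\pi_-)}},\qquad\gamma=\frac{a(1-2\pi_-)}s.$$

Then $\bar m$ and $\varpi$ are $1+O(\lambda^{-1/2})$, and $|\gamma|\asymp|1-2f|/\sqrt\lambda$. For $z_0\in\{0,\frac12,1\}$, let the $\theta_j$ be independent, with probabilities $\Pi_\pm$ determined by $\Pi_-\varphi(z_0)=\Pi_+\varphi(z_0-1)=:c_0$. Define $\varphi_\gamma(z)=\varphi(z)\{1+\gamma(z^3-3z)\}$ and

$$B(m,\varpi,\gamma)=\int\max\Big\{\Pi_-\varphi_\gamma(z),\ \frac{\Pi_+}\varpi\varphi_\gamma\Big(\frac{z-m}\varpi\Big)\Big\}dz.$$

When $\varrho=|m-1|+|\varpi-1|+|\gamma|$ is small,

$$B(m,\varpi,\gamma)=B_0+c_0(m-1)+c_1(\varpi-1)+c_0(1-2z_0)\gamma+O(\varrho^2), \tag{11}$$

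where $B_0\in(0,1)$ and $c_1\in\mathbb R$ depend only on $z_0$.

To see this, note that for $|z|\le\varrho^{-1/4}$ the log-ratio of the second function to the first is $z-z_0+O(\varrho(1+|z|^3))$. Its sign can differ from that of $z-z_0$ only when $|z-z_0|\le C\varrho$, where the two functions differ by $O(\varrho)$. The region $|z|>\varrho^{-1/4}$ contributes $O(\varrho^2)$. So, up to $O(\varrho^2)$, we may integrate the first function over $z<z_0$ and the second over $z>z_0$. Taylor's formula and the identity $\int_{-\infty}^z\varphi_\gamma=\Phi(z)-\gamma(z^2-1)\varphi(z)$ then give (11).

In both experiments, the pair totals and the unpaired coordinates have a joint law that does not depend on $\theta$. Given these variables, the pairs are independent, and the law of pair $j$ depends only on $\theta_j$ and its total. By Lemma 3, it is optimal to apply the Bayes test to each pair. Let $r(t)$ be the success probability of this test given the total $t$, and put $U=(t-fM)/\sqrt\lambda$.

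In $\mathscr Q_\tau$, the first coordinate of the pair is conditionally normal with mean $t\pi_\pm$ and variance $\tau(M/N)\pi_\pm(1-\pi_\pm)$. Hence

$$r_{\mathscr Q}(t)=B\Big(\bar m\sqrt{v/\tau}\,\frac t{fM},\ \varpi,\ 0\Big). \tag{12}$$

In $\mathscr P$, suppose that $|U|\le c\sqrt\lambda$. The conditional mass function is $b_{M\pi_\pm}(x)b_{M-M\pi_\pm}(t-x)/b_M(t)$, and this ratio is unchanged if $f$ is replaced by $f'=t/M$. Put

$$s_\pm^2=Mf'(1-f')\pi_\pm(1-\pi_\pm),\qquad\gamma_\pm=\frac{(1-2f')(1-2\pi_\pm)}{6s_\pm},\qquad z=\frac{x-t\pi_\pm}{s_\pm}.$$

Apply Lemma 1 at the standardized arguments $\sqrt{1-\pi_\pm}\,z$, $-\sqrt{\pi_\pm}\,z$ and $0$. For $|z|\le s_\pm^{1/3}$, the mass function equals

$$s_\pm^{-1}\big\{\varphi_{\gamma_\pm}(z)+O\big((1+z^6)\varphi(z)/\lambda\big)\big\}.$$

These masses sum to $1-O(1/\lambda)$, so the $\ell^1$ error over all integers is $O(1/\lambda)$. Also $\gamma_\pm=\gamma+O((1+|U|)/\lambda)$.

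It remains to replace a sum $\sum_x\max(g_-,g_+)(x)$ by an integral, where $g_\pm$ are the two weighted smooth approximations. The second derivative of the maximum is a measure of total mass zero, bounded below by $-|g_-''|-|g_+''|$. Its total variation is thus at most $2\int(|g_-''|+|g_+''|)=O(1/\lambda)$, and this bounds the error of the trapezoidal rule. We obtain

$$r_{\mathscr P}(t)=B\bigg(\bar m\sqrt{\frac{t\bar f}{(M-t)f}},\ \varpi,\ \gamma\bigg)+O\Big(\frac{1+|U|}\lambda\Big). \tag{13}$$

Suppose that $\eta$ is small. By (11)–(13), each experiment satisfies

$$r(t)=\bar r+c_2U/\sqrt\lambda+O\big(\eta^2+(1+U^2)/\lambda\big), \tag{14}$$

with its own nonrandom $\bar r\in(0,1)$ and $c_2=O(1)$. This holds trivially for $|U|>c\sqrt\lambda$ as well. Moreover,

$$\bar r_{\mathscr P}-\bar r_{\mathscr Q}=c_0\bar m\big(1-\sqrt{v/\tau}\big)+c_0(1-2z_0)\gamma.$$

Choose $z_0\in\{0,1\}$ so that the two terms do not have opposite signs. Then $|\bar r_{\mathscr P}-\bar r_{\mathscr Q}|\asymp\eta$.

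*Step 4: many pairs.* Keep $\eta$ small, let $J\le\min\{J_*,\lambda^2\}$, and take $\phi(w)=\Phi((w-J\bar r_{\mathscr Q})/\sqrt J)$. Let $G(\delta)=\mathbb E\phi(W)$, where $W$ is a sum of independent Bernoulli variables with means $\bar r_{\mathscr Q}+\delta_j$.

The function $G$ is affine in each $\delta_j$. Its first partial derivatives at $0$ share a value $G_1$, and $G_1\asymp J^{-1/2}$ by Chebyshev's inequality. Its mixed second derivatives are expected second differences of $\phi$, with two summands of $W$ removed. At any point, they therefore equal a common number of size $O(1/J)$, up to $O(J^{-3/2})$. Hence

$$G(\delta)=G(0)+G_1\sum_j\delta_j+O\Big(J^{-1}\big(\textstyle\sum_j\delta_j\big)^2+J^{-1/2}\sum_j\delta_j^2\Big).$$

In each experiment, $V=\mathbb EG(\delta)$ with $\delta_j=r(t_j)-\bar r_{\mathscr Q}$, where $t_j$ is the total of pair $j$. The standardized totals satisfy $\mathbb EU_j=0$, $\mathbb EU_j^4\le C$ and $\mathbb E(\sum_jU_j)^2\le CJ$. In $\mathscr P$, the last two bounds follow from (7), or from $U_1=0$ when $d=1$. By (14),

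$$\mathbb E\delta_j=\bar r-\bar r_{\mathscr Q}+O(\eta^2+\lambda^{-1}),\qquad \mathbb E\delta_j^2\le C(\eta^2+\lambda^{-1}),$$

$$\mathbb E\Big(\sum_j\delta_j\Big)^2\le C\big(J^2\eta^2+J/\lambda+J^2/\lambda^2\big).$$

Subtracting the two values of $V$ gives

$$\Delta\ge c\sqrt J\,\eta-CJ\eta^2-C\sqrt J/\lambda. \tag{15}$$

*Step 5: conclusion.* Fix a small constant $\eta_0\le\log2$ and a large constant $C_1$. There are three cases.

If $\eta\le C_1/\lambda$, then (8) is the required bound.

If $C_1/\lambda<\eta\le\eta_0$, take $J=\min\{J_*,\lfloor\eta_0^2/\eta^2\rfloor\}$ in (15). This gives $\Delta\ge c\min\{1,\sqrt d\,\eta\}$.

If $\eta>\eta_0$, then $|\log(\tau/v)|\ge\eta_0/2$ for large $\lambda$. Take $J=1$ and $z_0=1/2$, with reward $1$ for a correct guess and $0$ otherwise. We have $B(m,\varpi,0)=\Phi(|m|/2)+O(\lambda^{-1/2})$ uniformly in $m$. The first argument in (12) has variance $O(1/\lambda)$ for every $\tau$. So (12) and (13) give

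$$V_{\mathscr Q}=\Phi\big(\tfrac12\bar m\sqrt{v/\tau}\big)+O(\lambda^{-1/2}),\qquad V_{\mathscr P}=\Phi(\tfrac12)+O(\lambda^{-1/2}).$$

Hence $\Delta\ge c$. ∎

### Proof of Corollary 1

Take $\tau=n$, so that $\log(\tau/v)=\log(1/\bar f)$. If $f\le1/4$, this is of order $f$, while $v\asymp n$, $|1-2f|\asymp1$ and $d^{3/2}/v\le Cd/\sqrt v$. If $f>1/4$, both sides of the claim are of order $1$. ∎

### Proof of Theorem 4

**Upper bound.** We may assume that $\varepsilon\asymp d^{3/2}/v$ is small. The case $f=1/2$ follows from Theorem 2, so let $f\ne1/2$. By Theorem 1, it suffices to compare $\{\mathbb S_p\}$ with $\mathscr G$. Let $X\sim\mathbb S_p$ and $\hat p=X/n$.

*Step 1: the kernels.* If $f<1/2$, draw $w\sim\mathrm{Normal}(0,1/v)$ and output

$$Y=\rho\,\hat p^{\,\alpha},\qquad\rho=1+\beta\kappa w.$$

On the set $\{\hat p>0,\rho>0\}$, the vector $\hat p$ is recovered by normalizing $Y^{1/\alpha}$.

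If $f>1/2$, draw $u\sim\mathrm{Normal}(0,v^{-1}\{\mathrm{diag}(1/\hat p)-\mathbf 1\mathbf 1^\top\})$, so that $\sum\hat p_iu_i=0$. Put

$$g_1(u)=1+\bar f\Big(\kappa u+\frac{1+f}6u^2\Big),\qquad g_2(u)=u+\beta\kappa^3u^2.$$

Output $Y$, and $Y'$ modulo constant vectors, where

$$Y=\frac{\hat p\,g_1(u)}{\sum_i\hat p_ig_1(u_i)},\qquad Y'=\log Y+\frac{\bar f^2}{2\beta\kappa}\,g_2(u).$$

On the set $\{\hat p>0,\max_i|u_i|\le1/2\}$, the vector $\hat p$ can again be recovered. Indeed, the output determines $g_2(u)$ up to an additive constant. The equation $\sum_iY_iu_i/g_1(u_i)=0$ fixes this constant, because $g_2(u)$ and $u/g_1(u)$ are increasing on $[-\frac12,\frac12]$. Then $\hat p$ is proportional to $Y/g_1(u)$.

Outside these sets, output a fixed point. Neither the kernels nor the recovery maps depend on $p$. We shall see that the sets have probability $1-O(\varepsilon^2)$. Both deficiencies are then $O(\varepsilon)$, provided that the output law is within $C\varepsilon$ of the law in (2) or (3).

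*Step 2: coordinates.* Write $\langle g\rangle=\sum p_ig_i$, $g^\circ=g-\langle g\rangle$ and $\|g\|_r=\langle|g|^r\rangle^{1/r}$. Let $E=\{g:\langle g\rangle=0\}$. Define $t\in E$ by $\hat p=p(1+\bar ft)$, so that $z_i=\sigma_it_i$. For $f>1/2$, put $w=u(1+\bar ft)\in E$, with $w=0$ if $u$ is undefined.

The pair $\omega=(t,w)$ lies in $E\times\mathbb R$ or in $E\times E$. Give this space the Euclidean norm $\sqrt v\,\|\omega\|_2$, and let $\mu$ be the law of $\omega$. Solving (2) or (3) for $(t^*,w^*)$ expresses the output as $\Psi(\omega)$. The target law $\nu$ of $(t^*,w^*)$ has identity covariance, and

$$\log\nu(\omega)=\text{const}-\tfrac v2\langle|\omega|^2\rangle+\mathcal L(\omega),\qquad \mathcal L(\omega)=\begin{cases}-a\sum t_i-d\beta\kappa w,&f<1/2,\\ \frac f2\sum t_i-\beta\kappa\sum w_i,&f>1/2.\end{cases}$$

We apply Lemma 2 with $\Omega=\{\|\omega\|_\infty<c\}$ and $\zeta=\chi(2\max_i\sqrt{\sigma_i}\,|\omega_i|)$. Given $t$ with $\|t\|_\infty\le1/2$, each $\sigma_iw_i$ is centered normal with variance at most $2$. Together with (6), this gives

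$$\mu(\zeta\ne1)\le C\varepsilon^2,\qquad\int_{\zeta>0}\|\omega\|_6^6\,d\mu\le C(d/v)^3. \tag{16}$$

The first bound also proves the probability claim in Step 1. On $\{\zeta>0\}$, Lemma 1 gives

$$\log\mu=\text{const}+v\big\langle-\tfrac12t^2+at^3\big\rangle-3a\sum_it_i+\sum_i\mathcal R_i(z_i)+\log\mu(w\mid t). \tag{17}$$

Up to a constant, the last term is $-vw^2/2$ for $f<1/2$. For $f>1/2$, it is

$$-\frac v2\Big\langle\frac{w^2}{1+\bar ft}\Big\rangle-\frac12\sum_i\log(1+\bar ft_i). \tag{18}$$

*Step 3: control of remainders.* Call a function on $\Omega$ *regular* if it is built from $t$, $w$ and the bounded vector $1/\{(d+1)p\}$ by a bounded number of operations of two kinds:

* taking the average $\langle\cdot\rangle$;
* applying componentwise a smooth function whose derivatives up to order four are bounded by $C$ on the relevant range.

The chain rule and Hölder's inequality show, by induction on the number of operations, that a regular $g$ satisfies

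$$\|D^mg(\omega)[h_1,\dots,h_m]\|_r\le C\prod_l\|h_l\|_{r_l},\qquad1\le m\le4,\quad\frac1r=\sum_l\frac1{r_l}\le1. \tag{19}$$

In Step 4 we check that $\Psi$ and $(d+1)^{-1}\log\det D\Psi$ are regular. We also check that the Taylor expansion of $\Psi$ begins with $\omega+Q(\omega)$, where $Q$ is quadratic. By (19), it follows that $\|D\Psi-I\|_{\rm op}\le C\|\omega\|_\infty\le1/2$. On $\{\zeta>0\}$, the function $F$ of Lemma 2 has the form

$$F=\text{const}+vF_0+(d+1)F_1-\sum_i\mathcal R_i(z_i).$$

Here $F_0$ and $F_1$ are regular scalars, and $vF_0$ collects the terms displayed with a factor $v$.

The terms of degree at most two in $F_0$ cancel. The cubic term of $-\frac12\langle|\Psi|^2\rangle$ is $-\langle\omega\cdot Q\rangle$, and the linear term of $\mathcal L(\Psi)+\log\det D\Psi$ is $\mathcal L+\operatorname{div}Q$. Step 4 shows that these equal the corresponding terms of (17). Thus the first three derivatives of $F_0$, and the first derivative of $F_1$, vanish at $0$. Taylor's formula and (19) give

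$$|DF_0(\omega)[h]|\le C\|\omega\|_6^3\|h\|_2,\qquad|DF_1(\omega)[h]|\le C\|\omega\|_2\|h\|_2.$$

By (16), (6) and Lemma 1,

$$\int_{\zeta>0}|\nabla F|^2d\mu\le C\Big\{v\Big(\frac dv\Big)^3+\frac{d^2}v\cdot\frac dv+\varepsilon^2\Big\}\le C\varepsilon^2.$$

Lemma 2 then yields $\|\Psi\mu-\nu\|\le C\varepsilon$, as required.

*Step 4: the cancellations.* Note that $\beta-\bar f=-2a$. We shall use that the map $h\mapsto(gh)^\circ$ on $E$ has trace $\sum(1-p_i)g_i$, which equals $\sum g_i$ when $g\in E$.

First let $f<1/2$, so that $a=\beta\kappa^2$. Write $(1+\bar ft)^\alpha=1+\beta t-\beta a\,q(t)$, where

$$q(t)=2\int_0^t(t-s)(1+\bar fs)^{\alpha-2}ds=t^2+O(|t|^3).$$

Then

$$t^*=\rho\,\{t-a\,q(t)^\circ\},\qquad w^*=w-\beta\kappa\rho\,\langle q(t)\rangle.$$

Factoring the map through $\rho^{1/\alpha}\hat p$ gives $\det D\Psi=\rho^d\prod_i(1+\bar ft_i)^{\alpha-1}$. These formulas prove the regularity claims. They also give $Q=(\beta\kappa wt-a(t^2)^\circ,\ -\beta\kappa\langle t^2\rangle)$, so that

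$$-\langle\omega\cdot Q\rangle=a\langle t^3\rangle,\qquad\operatorname{div}Q=d\beta\kappa w-2a\sum t_i,\qquad\mathcal L+\operatorname{div}Q=-3a\sum t_i.$$

These are the terms of (17).

Now let $f>1/2$, so that $a=-\beta\kappa^2$ and $\beta(1-2\kappa^2)=\bar f$. Put $b=(1+f)/6$ and write $Y=p(1+\bar fy)$. With $u=w/(1+\bar ft)$, we obtain

$$y=\frac{t+\kappa w+b(wu)^\circ}{1+\bar fb\langle wu\rangle},\qquad w^*=\{g_2(u)-\beta\kappa\,\tilde q(y)\}^\circ,\qquad t^*=y-\kappa w^*,$$

where $\tilde q(y)=2\{\bar fy-\log(1+\bar fy)\}/\bar f^2=y^2+O(|y|^3)$. So $\Psi$ is regular, uniformly in $f\in(1/2,1)$.

For the determinant, consider a map $\omega\mapsto\mathsf g(\omega)^\circ$ on $E\times E$, where $\mathsf g:\mathbb R^2\to\mathbb R^2$ acts componentwise. By Jacobi's identity for complementary minors, its Jacobian is

$$\prod_i\det D\mathsf g(\omega_i)\cdot\det\big\langle D\mathsf g(\omega)^{-1}\big\rangle.$$

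Let $l(s)=\log(1+\bar fs)/\bar f$, so that $l(y)^\circ=l(t+\kappa w+bwu)^\circ$. The pair $(l(y)^\circ,g_2(u)^\circ)$ is the image of $\omega$ under a map of this type. It is also the image of $(y,g_2(u)^\circ)$ under such a map. In both cases $\det D\mathsf g(0)=1$. The remaining passage from $(y,g_2(u)^\circ)$ to $(t^*,w^*)$ consists of two shears. Hence $\det D\Psi$ is a ratio of two such Jacobians, and $(d+1)^{-1}\log\det D\Psi$ is regular.

Expanding to second order gives

$$Q=\big((bw^2+\beta\kappa^2t^2+\beta\kappa tw)^\circ,\ -(\beta\kappa t^2+\beta tw)^\circ\big).$$

Since $\beta-b=\bar f/2$, we get

$$-\langle\omega\cdot Q\rangle=\big\langle at^3+\tfrac{\bar f}2tw^2\big\rangle,\qquad\operatorname{div}Q=\sum_i(\beta\kappa w_i-\bar ft_i),\qquad\mathcal L+\operatorname{div}Q=-\big(3a+\tfrac{\bar f}2\big)\sum_it_i.$$

These are the terms of (17) and (18). The upper bound is proved.

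**Lower bound.** Let $\lambda=v/(d+1)$ and $\Delta=\Delta(\mathscr P,\mathscr N)$. We may assume that $\Delta\le1/\lambda$. Restrict both experiments to the two parameters given by (9) with $J=1$.

For a pair of densities $q_\pm$, put

$$\Lambda=\log\frac{q_-}{q_+},\qquad\mathcal B(y)=\int\min(yq_+,q_-),\qquad H(s)=\int\sqrt{q_+q_-}\,e^{\mathrm is\Lambda}.$$

Since $\mathcal B(y)/(1+y)$ is a Bayes risk, the functions $\mathcal B$ of two pairs at Le Cam distance $\delta$ differ by at most $\min\{(1+y)\delta,y,1\}$. Also

$$H(s)=(\tfrac14+s^2)\int_0^\infty\mathcal B(y)\,y^{\mathrm is-3/2}dy,$$

so their functions $H$ differ by $O(\sqrt\delta)$ for $|s|\le2$.

In $\mathscr P$, merging all categories after the second loses no information. Apply Theorem 2 to the resulting two or three categories, with $\tau=v$. The two normal covariance forms agree up to a factor $1+O(\lambda^{-1/2})$, so they can be made equal at cost $O(\lambda^{-1/2})$. The restricted $\mathscr P$, and hence the restricted $\mathscr N$, is therefore within $O(\lambda^{-1/2})$ of a normal shift pair with squared Mahalanobis distance $I\asymp1$. Consequently, in $\mathscr N$,

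$$H(s)=\exp\{-I(\tfrac14+s^2)/2\}+O(\lambda^{-1/4}),\qquad|s|\le2. \tag{20}$$

In particular, the two laws of $\mathscr N$ are not mutually singular, so they have the same affine support. Under the normal density $\bar q=\sqrt{q_+q_-}/H(0)$, we can write $\Lambda=\text{const}+\sum_l(a_lZ_l^2+b_lZ_l)$ with independent standard normal $Z_l$. Thus

$$\psi(s):=-\log\Big|\frac{H(s)}{H(0)}\Big|=\sum_l\Big\{\frac14\log(1+4a_l^2s^2)+\frac{b_l^2s^2}{2(1+4a_l^2s^2)}\Big\}.$$

Each term vanishes at $0$ and is nondecreasing and concave in $s^2$. By (20), for every $l$,

$$c\min(1,a_l^4)\le\frac14\log\frac{(1+4a_l^2)^4}{1+16a_l^2}\le4\psi(1)-\psi(2)\le C\lambda^{-1/4}.$$

So $\max_la_l^2\le C\lambda^{-1/8}$. Since $\psi(1)\ge c$, it follows that $\psi(s)\ge c\min(s^2,\lambda^{1/8})$. The inequality of Esseen (1966) states that

$$\sup_x\mathbb P(|\Lambda-x|\le\xi)\le C\xi\int_0^{1/\xi}|\mathbb Ee^{\mathrm is\Lambda}|\,ds.$$

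Under $\bar q$, the right side is at most $C\{\xi+\exp(-c\lambda^{1/8})\}$. As $q_+\le e^{-\Lambda/2}\bar q$, a bound of the same form holds under $q_+$ for bounded $x$ and $\xi$.

In $\mathscr P$, by contrast, $e^\Lambda$ has an atom of mass at least $c/\sqrt\lambda$ at some $y_0\asymp1$. For $d\ge2$, this is (10) with $y_0=1$. For $d=1$, the outcome $K_1=\lfloor n/2\rfloor$ has probability of order $\lambda^{-1/2}$ under both parameters, by (4) and Lemma 1.

In either experiment, for $0<\xi<y_0/2$,

$$2\mathcal B(y_0)-\mathcal B(y_0-\xi)-\mathcal B(y_0+\xi)=\int(\xi-|e^\Lambda-y_0|)_+\,q_+.$$

Comparing the two experiments gives

$$C\Delta\ge c\,\xi\lambda^{-1/2}-C\xi\{\xi+\exp(-c\lambda^{1/8})\}.$$

With $\xi$ a small multiple of $\lambda^{-1/2}$, we conclude that $\Delta\ge c/\lambda\ge c\,d/v$. ∎
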